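\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Sharp Square-Root Law for PMU Noise Amplification in Linearized Distributed Generation Control of Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microgrids can reach the Nash equilibrium of a generation game without communicating, by responding to the voltage angles reported by their own phasor measurement units (PMUs). We ask how much this feedback magnifies the errors of the PMUs. We assume DC power flow, inactive generation limits, independent Poisson update times, and independent zero-mean errors of variance at most $\sigma^2$. Let $s_1\le\dots\le s_n$ be the driving-point reactances of the microgrids. For every topology and all update rates, the steady-state angle variance of microgrid $k$ is at most $(\min\{2^k,2\sqrt{s_k/s_1}\}-1)\sigma^2$. Both terms are best possible. They follow from a product formula that gives the exact worst case for each strictly increasing list of reactances. With equal rates, the square-root term remains sharp, while $2^k$ is replaced by an exact constant asymptotic to $2(4/3)^k$. Rates proportional to $s_i^p$, $p\ge1$, remove the amplification in the $\ell_p$ norm. We also give bounds for mistuned gains and, under a stability condition, for simultaneous updates.
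\end{abstract}

\section{Introduction}
As microgrids with renewable generation become more numerous, it becomes costly to coordinate them through a communication network. Control from local measurements avoids this cost, since the power network itself carries information between the participants. However, the network carries their mistakes as well. A microgrid that acts on a wrong reading moves the voltage angles of the others, and their corrections disturb the grid again.

Chen and Zhu \cite{chen} modeled generation planning as a non-cooperative game and proposed a PMU-enabled distributed algorithm (PDA) to solve it. At random times, a microgrid reads the angle at its bus and plays a best response. They proved convergence for exact readings under a weak-coupling condition, and left measurement errors to future work.

In this paper, we ask how much of the other players' noise one microgrid can be made to bear. A microgrid that runs PDA alone has an angle variance equal to that of its PMU. With several players, the variance depends on the topology, on every line reactance and on every update rate. We show that its worst case is nevertheless given by a closed formula in the driving-point reactances, which the players already use to set their gains.

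Our contributions, for the linear model of Section \ref{problem}, are the following.
\begin{enumerate}
\item We find the exact worst-case variance at each microgrid, over all topologies and rates, for given distinct driving-point reactances. It grows at most like the square root of their ratio. For a general positive definite coupling matrix, the growth can be linear.
\item For equal rates, we find the exact worst case for each number $n$ of microgrids. It grows like $(4/3)^n$, against $2^n$ for arbitrary rates.
\item We give local rate rules under which the noise is not amplified in the $\ell_p$ norm. They are the only such rates when all microgrids interact.
\end{enumerate}

\subsection{Related Work}
Without generation limits, PDA is a randomized Gauss--Seidel method. Convergence rates for this method and the related Kaczmarz method are given in \cite{strohmer,leventhal}. Needell \cite{needell} bounded the effect of a fixed error in the data. For local voltage control, which has the same algebraic structure, Liu \textit{et al.} \cite{liu} proved asynchronous convergence and bounded the tracking error. These error bounds concern a norm of the whole state and depend on the conditioning of the system.

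It is classical that Gauss--Seidel with suitably matched Gaussian noise is a Gibbs sampler, whose covariance is explicit \cite{goodman}. For swing dynamics, Wang \textit{et al.} \cite{wang} computed the variances under matched noise and bounded the general case by comparison; see also \cite{wu}. Applied to PDA, these two ideas give a bound that is linear in $s_k/s_1$ (Remark 1). This is the closest bus-by-bus estimate that we know, and our results improve it to the exact worst case.

Two of our tools have precedents. The stochastic matrix that maps noise levels to variances has an analogue for harmonic crystals with heat baths \cite{bonetto}. The entrywise comparison of inverses in Appendix \ref{appMax} is due to Ostrowski \cite{ostrowski}. In addition, the growth along our extremal feeders resembles string instability in vehicle platoons \cite{seiler}.

\subsection{Organization of the Paper}
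Section \ref{problem} sets up the model, and Section \ref{analysis} characterizes its steady state. Section \ref{schemes} contains the worst-case results. Section \ref{design} treats line faults and the choice of rates. Examples and conclusions follow in Sections \ref{cases} and \ref{conclusion}. The longer proofs are in the appendices.

\subsection{Notations and Conventions}
A prime denotes transposition, $\m e_i$ is the $i$th unit vector, $\m 1$ is the all-ones vector, and $a_+:=\max\{a,0\}$. For vectors and matrices, $\le$ and $|\cdot|$ are entrywise, and $\preceq$ is the semidefinite order. We write $z:=\mathrm{i}\omega$ for real $\omega\ne0$, and $\langle f\rangle:=\frac1{2\pi}\int_{-\infty}^{\infty}f(\omega)\,d\omega$.

\section{Problem Formulation}\label{problem}
\subsection{Power Flow Preliminaries}
Consider a connected grid with positive line reactances, a slack bus, and microgrids at $n$ other buses. Loads and conventional generation are fixed. Under DC power flow, the angles $\boldsymbol\theta$ and net injections $\m P$ of the microgrids satisfy
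$$\boldsymbol\theta=\m S\m P+\text{const},$$
where $\m S=[s_{ij}]$ is a principal submatrix of the inverse reduced Laplacian. Its inverse $\m L:=\m S^{-1}$ is a Kron reduction of that Laplacian. Hence $\m L$ is symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums \cite{dorfler}. We call any matrix with these properties a \textit{grid matrix}.

The \textit{driving-point reactance} $s_i:=s_{ii}$ is the effective reactance between microgrid $i$ and the slack bus. We number the microgrids so that
$$0=:s_0<s_1\le s_2\le\dots\le s_n,$$
and put $\m s:=[s_1,\dots,s_n]'$. Every strictly increasing list is realized by a \textit{chain}. This is the feeder that joins the slack bus to $1,2,\dots,n$ in order, through lines of reactance $s_i-s_{i-1}$. On a chain, $s_{ij}=s_{\min\{i,j\}}$.

\subsection{Best Responses with Measurement Errors}
In the game of \cite{chen}, player $i$ chooses its generation $P_i^g$ to minimize
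$$\psi_iP_i^g+\zeta(P_i^l-P_i^g)+\tfrac12\eta_i^2\theta_i^2 .$$
Here $\psi_i$ is its unit cost, $\zeta$ is the price, $P_i^l$ is its load, and $\eta_i$ is a weight. An interior best response brings $\theta_i$ to $\gamma_i:=(\zeta-\psi_i)/(\eta_i^2s_i)$. Accordingly, PDA adds $(\gamma_i-\theta_i)/s_i$ to $P_i$ and clips the result to the generation limits. We make three assumptions.
\begin{enumerate}
\item[A1)] Clipping is omitted. Thus we study the linearization of PDA at an equilibrium where no limit is active.
\item[A2)] The players update at the times of independent Poisson processes with rates $\nu_i>0$. Section \ref{slotted} treats the time slots of \cite{chen}.
\item[A3)] Each reading of $\theta_i$ has an error $\xi$ with mean zero and variance $\sigma_i^2\le\sigma^2$. The errors are independent of each other and of the update times.
\end{enumerate}
We also allow a gain $\alpha_i\in(0,2)$, where PDA has $\alpha_i=1$. An update by player $i$ then changes the deviation $\m x:=\boldsymbol\theta-\boldsymbol\gamma$ according to
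\begin{equation}\label{update}
\m x\ \leftarrow\ \m x-\frac{\alpha_i}{s_i}(x_i+\xi)\,\m S\m e_i .
\end{equation}

\textit{\textbf{Definition 1} (Steady-State Variance)}: The steady-state variance of microgrid $k$ is $v_k:=\lim_{t\to\infty}\mathbb E\,x_k(t)^2$.

Lemma \ref{steady} shows that the limit exists and that $\mathbb E\,\m x(t)\to0$. In the long run, the errors therefore raise the expected cost of player $k$ by exactly $\eta_k^2v_k/2$.

\section{Analysis of the Steady State}\label{analysis}
Let $d_i:=\alpha_i\nu_i/s_i$, $\m D:=\diag(d_i)$ and $\m A:=\m S\m D$. The matrix $\m M(t):=e^{-t\m A}\m S$ is symmetric, and its Laplace transform is $\m Z:=(z\m L+\m D)^{-1}$. Define the nonnegative matrix $\m W$ by
\begin{equation}\label{W}
W_{ji}:=\frac{d_i}{s_i}\int_0^\infty M_{ji}(t)^2\,dt=\frac{d_i}{s_i}\big\langle|Z_{ji}|^2\big\rangle ,
\end{equation}
where the second form is Parseval's identity. A common rescaling of the rates does not change $\m W$.

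\begin{lemma}\label{steady}
From every initial state, $\mathbb E\,\m x(t)\to0$, and the limits $v_j$ exist. They are the unique solution of
\begin{equation}\label{fixed}
v_j=\sum_iW_{ji}\,\alpha_i(v_i+\sigma_i^2).
\end{equation}
Moreover, $\m W\m s=\m s/2$, so $\m W$ has spectral radius $1/2$.
\end{lemma}
\begin{proof}
See Appendix \ref{appSteady}.
\end{proof}

For $0<\alpha<2$, it follows that $(\m I-\alpha\m W)^{-1}\ge0$. If all $\alpha_i\le\alpha$, then \eqref{fixed} gives
\begin{equation}\label{sub}
\m v\le\alpha\m W(\m v+\sigma^2\m 1),
\end{equation}
and any $\m v$ satisfying \eqref{sub} obeys the comparison rule
\begin{equation}\label{compare}
\m u\ge\m 1+\alpha\m W\m u\quad\Longrightarrow\quad\m v\le\sigma^2(\m u-\m 1).
\end{equation}

\textit{\textbf{Remark 1}}: Let all $\alpha_i=1$. If $\sigma_i^2=cs_i$, then $v_i=cs_i$; this is the Gibbs sampler case. Since $\m v$ increases with each $\sigma_i^2$, the choice $c=\sigma^2/s_1$ gives
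\begin{equation}\label{linear}
v_k\le(s_k/s_1)\,\sigma^2 .
\end{equation}
This uses only that $\m S$ is positive definite, and in that generality it cannot be improved (Section \ref{two}).

The network enters through the next lemma. It says that, at every frequency, the noise produced by a set of microgrids is strongest inside that set.

\begin{lemma}\label{maxp}
Let $\m L$ be a grid matrix and let $\m D\ge0$ be diagonal. Let $\cU$ be a nonempty set of microgrids, let $j\notin\cU$, and put $\lambda:=d_j(s_j-\max_{l\in\cU}s_l)_+$. There are weights $H_{jl}\ge0$, independent of $\omega$, with $\sum_{l\in\cU}H_{jl}\le1$ and
$$|Z_{ji}|^2\le\frac{\omega^2}{\omega^2+\lambda^2}\sum_{l\in\cU}H_{jl}|Z_{li}|^2,\quad\forall i\in\cU .$$
\end{lemma}
\begin{proof}
See Appendix \ref{appMax}.
\end{proof}

\section{Noise Amplification of the Update Schemes}\label{schemes}
\subsection{Arbitrary Update Rates}
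For $0<\alpha<2$, define
\begin{equation}\label{R}
R_k:=\prod_{i=1}^k\frac{2s_i}{(2-\alpha)s_i+\alpha s_{i-1}} .
\end{equation}

\begin{theorem}\label{main}
Assume A1--A3 and $\alpha_i\le\alpha<2$ for all $i$. For every grid and all rates,
$$v_k\le(R_k-1)\,\sigma^2,\quad k=1,\dots,n .$$
Conversely, let $s_1<\dots<s_n$, and take the chain with $\alpha_i=\alpha$, $\sigma_i=\sigma$ and $\nu_i=\epsilon^i$. Then $v_k\to(R_k-1)\sigma^2$ for all $k$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
See Appendix \ref{appMain}.
\end{proof}

Thus no meshed grid is worse than a single feeder on which the players near the slack bus update much faster than those behind them.

\begin{corollary}\label{sqrt}
Under the assumptions of Theorem \ref{main},
\begin{equation}\label{both}
1+\frac{v_k}{\sigma^2}\le\min\Big\{\Big(\frac2{2-\alpha}\Big)^k,\ \frac2{2-\alpha}\Big(\frac{s_k}{s_1}\Big)^{\alpha/2}\Big\}.
\end{equation}
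For $\alpha_i=1$ and $\sigma_i=\sigma$, the supremum of $\max_kv_k/\sigma^2$ equals
\begin{enumerate}
\item[(i)] $2^n-1$, over all grids with $n$ microgrids and all rates;
\item[(ii)] $2\sqrt\kappa-1$, over grids of all sizes with $s_n/s_1\le\kappa$ and all rates. It is the same if the rates must be equal.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{appCor}.
\end{proof}

\subsection{Equal Update Rates}
The convergence estimate of \cite{chen} favors equal update probabilities. By Corollary \ref{sqrt}, equal rates do not improve the dependence on the reactances. They do improve the dependence on the number of players. Define
\begin{equation}\label{Y}
\begin{split}
w_m&:=\frac1{2\cdot4^m}\binom{2m}{m},\\
Y_k&:=\Big(\frac43\Big)^k\Big(1+\sum_{m=0}^{k-1}w_m\Big(\frac34\Big)^m\Big).
\end{split}
\end{equation}
Since $\sum_mw_mx^m=1/(2\sqrt{1-x})$, the ratio $Y_k/(4/3)^k$ increases to $2$.

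\begin{theorem}\label{equal}
Assume A1--A3, $\alpha_i=1$ for all $i$, and equal rates. For every grid,
$$v_k\le(Y_k-1)\,\sigma^2,\quad k=1,\dots,n .$$
On the chain with $s_i=\epsilon^{-i}$ and $\sigma_i=\sigma$, we have $v_k\to(Y_k-1)\sigma^2$ for all $k$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
See Appendix \ref{appEqual}.
\end{proof}

\textit{\textbf{Remark 2}}: For one to four microgrids, the worst amplification is $1$, $2$, $13/4$ and $39/8$ with equal rates. It is $1$, $3$, $7$ and $15$ with arbitrary rates. By \eqref{both}, exponential growth requires an exponential spread of the reactances.

\subsection{Updates in Time Slots}\label{slotted}
In \cite{chen}, each player updates independently in each slot with probability $\tau_i\in(0,1)$. The increments \eqref{update} of the active players are then added together. Let $\underline\tau:=\min_i\tau_i$ and $\mu:=\max_j\sum_i\tau_is_{ji}/s_i$.

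\begin{theorem}\label{slots}
Assume A1, A3, unit gains, and slotted updates with $\mu<1+\underline\tau$. Put $a:=2/(2-\mu)$ and $\beta:=a(1-\underline\tau)<2$. Then the steady-state variances exist, and
$$v_k\le\frac{a^2\sigma^2}{1-\underline\tau}\Big[\frac2{2-\beta}\Big(\frac{a^3s_k}{s_1}\Big)^{\beta/2}-1\Big].$$
If $\tau_i=\epsilon\nu_i$ and $\epsilon\to0$, they converge to those of the Poisson model with rates $\nu_i$.
\end{theorem}
\begin{proof}
See Appendix \ref{appSlots}.
\end{proof}

\textit{\textbf{Remark 3}}: The convergence condition of \cite[Theorem 3]{chen} is $(n-1)\max_i\tau_i\cdot\max_{i\ne j}(s_{ij}/s_i)<\underline\tau$. It implies $\mu<1+\underline\tau$. As all $\tau_i\to0$, our bound tends to $(2\sqrt{s_k/s_1}-1)\sigma^2$. We do not claim that it is sharp for fixed $\tau_i$.

\section{Resiliency and Implementation}\label{design}
\subsection{Line Faults}
Suppose that a line opens, the grid stays connected, and the players keep their old settings. Then \eqref{update} holds for the new grid with $\alpha_i=s_i^{\rm new}/s_i^{\rm old}$. As long as all these ratios are below $2$, the bound \eqref{both} applies with $\alpha=\max_i\alpha_i$. An unnoticed fault thus changes the exponent of the bound from $1/2$ to $\alpha/2$. In the other direction, a deliberate gain $\alpha<1$ lowers the exponent.

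\subsection{Choice of the Update Rates}
Each player knows its own $s_i$, and this suffices to remove the amplification. Let $\boldsymbol\sigma^2:=[\sigma_1^2,\dots,\sigma_n^2]'$.

\begin{theorem}\label{rates}
Assume A1--A3 and $\alpha_i=1$ for all $i$, and let $1\le p<\infty$. If $\nu_i$ is proportional to $s_i^p$, then
\begin{equation}\label{lp}
\|\m v\|_p\le\|\boldsymbol\sigma^2\|_p\quad\text{for all }\boldsymbol\sigma^2\ge0 .
\end{equation}
No rates achieve \eqref{lp} with a constant below one. If all $s_{ij}>0$, no other rates achieve \eqref{lp}.
\end{theorem}
\begin{proof}
Put $\Pi_{ji}:=2W_{ji}s_i/s_j$. By Lemma \ref{steady}, $\boldsymbol\Pi$ is a stochastic matrix. The product $\nu_j\Pi_{ji}=2d_jd_i\int_0^\infty M_{ji}^2\,dt$ is symmetric in $i$ and $j$, so $(\nu_j)$ is an invariant measure. The same holds for the stochastic matrix $\m Q:=\sum_{m\ge1}2^{-m}\boldsymbol\Pi^m$. With $f_i:=\sigma_i^2/s_i$, equation \eqref{fixed} gives $v_j=s_j(\m Q\m f)_j$. Hence \eqref{lp} reads
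$$\sum_js_j^p(\m Q\m f)_j^p\le\sum_js_j^pf_j^p .$$
If $(s_j^p)$ is invariant, this is Jensen's inequality. For any rates, equality holds at $\m f=\m 1$, which proves the second claim. If the inequality holds for all $\m f\ge0$, the two sides have the same gradient at $\m f=\m 1$. This says that $(s_j^p)$ is invariant for $\m Q$. When $\m M(0)=\m S$ has positive entries, so does $\m Q$, and its invariant measure is unique up to scale.
\end{proof}

\textit{\textbf{Remark 4}}: The case $p=1$ is the sampling rule of \cite{strohmer,leventhal}, for which \eqref{lp} is an energy balance. Larger $p$ protects the worst bus, since $\max_kv_k\le n^{1/p}\sigma^2$. The price is that the slowest player updates $(s_n/s_1)^p$ times less often than the fastest.

\section{Case Studies}\label{cases}
Here $\alpha_i=1$, $\sigma_i=\sigma$, and A1--A3 hold. All values are computed from closed formulas.

\subsection{Two Microgrids}\label{two}
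Let $\rho:=s_{12}^2/(s_1s_2)$ and $\pi_i:=\nu_i/(\nu_1+\nu_2)$. From $Z_{12}=s_{12}z/\det(z\m I+\m A)$ we obtain $\Pi_{ji}=\rho\pi_i$ for $i\ne j$. Therefore,
$$\frac{v_j}{\sigma^2}=\frac{1-\rho}{1+\rho}+\frac{2\rho\,s_j}{1+\rho}\Big(\frac{\pi_1}{s_1}+\frac{\pi_2}{s_2}\Big).$$
For a general positive definite matrix, both $\rho$ and $\pi_1$ can approach $1$. Then $v_2/\sigma^2\to s_2/s_1$, which meets \eqref{linear}. In a grid, $\rho\le s_1/s_2$, with equality on the chain. There $v_2/\sigma^2$ tends to $(3-\rho)/(1+\rho)=R_2-1$ as $\pi_1\to1$. With equal rates it is $2/(1+\rho)$, which tends to $Y_2-1$ as $\rho\to0$.

\subsection{Larger Systems}
Table \ref{tab} compares \eqref{linear} with the exact worst case over all grids and rates for a given list. The first row uses the values $0.1212$, $0.3850$ and $0.3909$ reported in \cite{chen} for the IEEE 14-bus system. In that system, no choice of rates makes an angle variance of a microgrid exceed $2.07\sigma^2$.

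\begin{table}[t]
\centering
\renewcommand\arraystretch{1.2}
\caption{Amplification $v_n/\sigma^2$ at the Most Remote Microgrid}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
Reactances & $n$ & Bound \eqref{linear} & Worst case $R_n-1$\\ \hline
IEEE 14-bus & 3 & 3.23 & 2.07\\ \hline
$s_k=k$ & 10 & 10 & 4.68\\ \hline
$s_k=k$ & 100 & 100 & 16.75\\ \hline
$s_k=2^k$ & 10 & 512 & 25.64\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{conclusion}
We have determined how far linearized best responses at Poisson times can amplify independent PMU errors. The worst case is $2\sqrt\kappa-1$ for a reactance ratio $\kappa$, and $2^n-1$ for $n$ players. The latter falls to $Y_n-1\sim2(4/3)^n$ for equal rates. Rates that increase as a power of the driving-point reactance remove the amplification in the corresponding norm. Active generation limits, correlated errors and AC power flow are not covered by these results and remain to be studied.

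\appendices
\section{Proof of Lemma \ref{steady}}\label{appSteady}
\begin{proof}
The matrix $\m A$ is similar to $\m D^{1/2}\m S\m D^{1/2}$, so its eigenvalues are positive. Hence $\mathbb E\,\m x(t)=e^{-t\m A}\m x(0)\to0$. By \eqref{update}, $\m X:=\mathbb E\,\m x\m x'$ satisfies
\begin{equation}\label{ode}
\dot{\m X}=-\m A\m X-\m X\m A'+\sum_i\frac{\alpha_id_i}{s_i}(X_{ii}+\sigma_i^2)\,\m S\m e_i\m e_i'\m S .
\end{equation}
Without noise,
$$\frac{d}{dt}\tr(\m L\m X)=-\sum_i(2-\alpha_i)d_iX_{ii}\le-c\,\tr(\m L\m X)$$
for some $c>0$, because $\m X\succeq0$. The initial values $\m x\m x'$ span the symmetric matrices, so the linear part of \eqref{ode} is exponentially stable. Thus $\m X(t)$ converges to the unique stationary point.

The equation $\m A\m X+\m X\m A'=\m S\m C\m S$ has the unique solution
\begin{equation}\label{lyap}
\m X=\int_0^\infty\m M\m C\m M\,dt .
\end{equation}
Applying this to the stationary point of \eqref{ode} and taking diagonal entries gives \eqref{fixed}. For $\m C=\m D$ the solution is $\m S/2$, and its diagonal gives $\m W\m s=\m s/2$. The eigenvalue of a positive eigenvector of a nonnegative matrix is its spectral radius. Since all $\alpha_i<2$, the solution of \eqref{fixed} is unique.
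\end{proof}

\section{Proof of Lemma \ref{maxp}}\label{appMax}
\begin{proof}
Let $\m L_0$ and $\m D_0$ be corresponding principal submatrices of $\m L$ and $\m D$, and put $\m G:=(\m L_0+\m D_0/z)^{-1}$. We first record two facts.

Write $\m L_0=\boldsymbol\Lambda-\m N$, where $\boldsymbol\Lambda$ is the diagonal part and $\m N\ge0$. Positive definiteness and the Perron--Frobenius theorem show that $\boldsymbol\Lambda^{-1}\m N$ has spectral radius below one. Adding the imaginary matrix $\m D_0/z$ does not decrease the moduli of the diagonal entries. A termwise comparison of the Neumann series gives
\begin{equation}\label{F1}
|\m G|\le\m L_0^{-1}.
\end{equation}

Next, let $\m h:=\m G\m e_j$. Then $\overline{G_{jj}}=\m h^*(\m L_0+\m D_0/z)\m h$ has positive real part. The vector $\m f:=\m h/G_{jj}$ has $f_j=1$ and $1/G_{jj}=\m f^*\m L_0\m f+\m f^*\m D_0\m f/z$. With the Cauchy--Schwarz inequality for the first term, we get
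\begin{equation}\label{F2}
\frac1{G_{jj}}=a+\frac bz,\qquad a\ge\frac1{(\m L_0^{-1})_{jj}},\quad b\ge d_j .
\end{equation}

Now let $\cT$ be the complement of $\cU$, take $\m L_0=\m L_{\cT\cT}$, and define
$$\m H:=-\m L_0^{-1}\m L_{\cT\cU},\qquad\hat{\m H}:=-\m G\m L_{\cT\cU}.$$
We have $\m H\ge0$, and $\m L\m 1\ge0$ gives $\m H\m 1\le\m 1$. The rows $\cT$ of the identities $\m L\m S=\m I$ and $(z\m L+\m D)\m Z=\m I$ give, for $i\in\cU$,
\begin{gather*}
s_{ji}=\sum_{l\in\cU}H_{jl}s_{li},\qquad Z_{ji}=\sum_{l\in\cU}\hat H_{jl}Z_{li},\\
s_j=(\m L_0^{-1})_{jj}+\sum_{l\in\cU}H_{jl}s_{lj}.
\end{gather*}
The first relation, for singletons $\cU$, shows that $0\le s_{jl}\le s_l$ for all $j,l$. The third then yields $d_j(\m L_0^{-1})_{jj}\ge\lambda$.

Eliminating $\cV:=\cT\setminus\{j\}$ by a Schur complement gives
$$\hat H_{jl}=G_{jj}\big[-L_{jl}+\m L_{j\cV}(\m L_{\cV\cV}+\m D_{\cV\cV}/z)^{-1}\m L_{\cV l}\big].$$
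By \eqref{F1} and the signs of the entries of $\m L$, the modulus of the bracket is at most its value for $\m D=0$. That value is $H_{jl}/(\m L_0^{-1})_{jj}$. Together with \eqref{F2}, this gives
$$|\hat H_{jl}|\le H_{jl}\,\frac{|\omega|}{\sqrt{\omega^2+\lambda^2}}.$$
The lemma follows by applying the Cauchy--Schwarz inequality to the formula for $Z_{ji}$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appMain}
\begin{proof}
Put $c_{jm}:=\sum_{i\le m}W_{ji}s_i$. By Lemma \ref{steady}, $c_{jm}\le s_j/2$. For $j>m$, Lemma \ref{maxp} with $\cU=\{1,\dots,m\}$ gives $c_{jm}\le\max_{l\le m}c_{lm}\le s_m/2$. Hence
\begin{equation}\label{partial}
c_{jm}\le\tfrac12s_{\min\{j,m\}}\quad\text{for all }j,m .
\end{equation}
Let $R_0:=1$, $t_i:=R_i/s_i$ and $t_{n+1}:=0$. By \eqref{R},
$$\frac{R_{i-1}}{R_i}=1-\frac\alpha2+\frac\alpha2\cdot\frac{s_{i-1}}{s_i}\ge\frac{s_{i-1}}{s_i}.$$
Thus $t_i$ is nonincreasing, and $R_i-R_{i-1}=\frac\alpha2t_i(s_i-s_{i-1})$. Summing by parts twice,
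\begin{align*}
(\m W\m R)_j&=\sum_{m=1}^n(t_m-t_{m+1})c_{jm}\\
&\le\frac12\sum_{m=1}^n(t_m-t_{m+1})s_{\min\{j,m\}}\\
&=\frac12\sum_{i\le j}t_i(s_i-s_{i-1})=\frac{R_j-1}\alpha .
\end{align*}
The upper bound follows from \eqref{compare}. The argument applies to any $\m v$ satisfying \eqref{sub}, where $\m W$ is built from any grid matrix and any positive diagonal $\m D$.

For the converse, consider the chain and fix $m$. Let $\m S^{(m)}$ have the entries $s_{\min\{i,j,m\}}$. Its $i$th row is row $\min\{i,m\}$ of $\m S$. Therefore $\m X=\m S^{(m)}/2$ solves $\m A\m X+\m X\m A'=\m S\m C\m S$ with
$$\m C=\sum_{i\le m}d_i\m e_i\m e_i'+\frac12\sum_{i>m}d_i(\m e_i\m e_m'+\m e_m\m e_i').$$
The $j$th diagonal entry of \eqref{lyap} reads
$$\tfrac12s_{\min\{j,m\}}=c_{jm}+\sum_{i>m}d_i\int_0^\infty M_{ji}M_{jm}\,dt .$$
By Lemma \ref{steady}, $d_i\int_0^\infty M_{ji}^2\,dt\le s_j/2$ for every $i$. So the last sum is at most $\frac{s_j}2\sum_{i>m}\sqrt{d_i/d_m}$ in modulus, which tends to zero with $\epsilon$.

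Hence $\m W$ converges to a matrix $\m W^\circ$ for which \eqref{partial} is an equality. This matrix satisfies $\m R=\m 1+\alpha\m W^\circ\m R$ and has spectral radius $1/2$. Consequently, $\m 1+\m v/\sigma^2=(\m I-\alpha\m W)^{-1}\m 1\to\m R$.
\end{proof}

\section{Proof of Corollary \ref{sqrt}}\label{appCor}
\begin{proof}
Each factor in \eqref{R} is at most $2/(2-\alpha)$. By the weighted inequality of arithmetic and geometric means, the factor with index $i\ge2$ is also at most $(s_i/s_{i-1})^{\alpha/2}$. This proves \eqref{both}.

Let $\alpha=1$. As all ratios $s_i/s_{i-1}$ tend to infinity, $R_n\to2^n$, which proves (i). In (ii), a single microgrid settles $\kappa=1$. For $\kappa>1$, take $s_i=\kappa^{(i-1)/(n-1)}$. As $n\to\infty$,
$$R_n=2\Big(\frac2{1+\kappa^{-1/(n-1)}}\Big)^{n-1}\to2\sqrt\kappa .$$

It remains to imitate these chains with equal rates. Taking $1/\epsilon$ to be an integer and rescaling time, we may assume that the rates $\nu_i$ in Theorem \ref{main} are integers. Replace microgrid $i$ by a cluster of $\nu_i$ microgrids of rate one. Join each of them to bus $i$ by its own line of reactance $\delta$. The ratio of the driving-point reactances remains at most $\kappa$.

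Let $\m E$ be the matrix whose columns indicate the clusters. The new coupling matrix is $\m E\m S\m E'+\delta\m I$. Put
$$\bar{\m S}:=\m S+\diag\Big(\frac\delta{\nu_i}\Big),\qquad\bar{\m D}:=\diag\Big(\frac{\nu_i}{s_i+\delta}\Big),$$
and $\bar{\m M}:=e^{-t\bar{\m S}\bar{\m D}}\bar{\m S}$. The matrices of the new grid satisfy $\m A^\delta\m E=\m E\bar{\m S}\bar{\m D}$ and $\m M^\delta\m E=\m E\bar{\m M}\diag(\nu_i)$. By the Cauchy--Schwarz inequality, the entries of $\m W^\delta$ in one row of cluster $j$, summed over the columns of cluster $i$, total at least
$$\frac{\nu_i}{(s_i+\delta)^2}\int_0^\infty\bar M_{ji}^2\,dt .$$
This tends to $W_{ji}$ as $\delta\to0$. Since $\m v^\delta=\sigma^2\sum_{m\ge1}(\m W^\delta)^m\m 1$, the lower limit of each variance in cluster $j$ is at least $v_j$.
\end{proof}

\section{Proof of Theorem \ref{equal}}\label{appEqual}
\begin{proof}
Rescale time so that $\nu_i=1$. Then $d_i=1/s_i$, and $W_{ji}=\langle|g_{ji}|^2\rangle$ with $g_{ji}:=Z_{ji}/s_i$. Put $q:=\omega^2/(1+\omega^2)$ and $r:=3/4$. The substitution $\omega=\tan\phi$ gives $w_m=\langle(1-q)q^m\rangle$, so $w_m$ is decreasing.

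By \eqref{Y}, $Y_1=2$ and $Y_{k+1}=\frac43(Y_k+w_k)$. Thus $F(x):=\sum_{k\ge1}Y_kx^{k-1}$ satisfies $(3-4x)F=4+2/\sqrt{1-x}$. This is equivalent to $F=1/(1-x)+F/(2\sqrt{1-x})$, that is,
\begin{equation}\label{renew}
Y_k=1+\sum_{m=0}^{k-1}w_mY_{k-m}.
\end{equation}

\textit{Step 1: The noise from $m$ sources.} We claim that, for every set $\cU$ of size $m$ and every $j$,
\begin{equation}\label{msources}
\sum_{i\in\cU}|g_{ji}|^2\le1-q^m .
\end{equation}
We use induction on $m$, and allow any $d_i$ with $i\notin\cU$ to be replaced by zero. The case $m=0$ is trivial. By Lemma \ref{maxp}, it suffices to treat $j\in\cU$.

By \eqref{F2} with $\m L_0=\m L$, the number $1/g_{jj}=s_j(az+b)$ has real part at least $1$. Its imaginary part has modulus at least $|\omega|$. Hence
$$|g_{jj}|^2\le1-q,\qquad|1-g_{jj}|^2\le1-|g_{jj}|^2 .$$
Let $\tilde g_{ji}$ be defined with $d_j$ replaced by zero. The resolvent identity gives $g_{ji}=(1-g_{jj})\tilde g_{ji}$. By the induction hypothesis for $\cU\setminus\{j\}$, the sum in \eqref{msources} is at most
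$$|g_{jj}|^2+(1-|g_{jj}|^2)(1-q^{m-1})\le1-q^m .$$

\textit{Step 2: A receiver outside the set.} For $\lambda>0$, define
$$\Psi_m(\lambda):=\Big\langle\frac{\omega^2(1-q^m)}{\omega^2+\lambda^2}\Big\rangle,\quad\varphi_m:=\frac43\big[\Psi_m(\tfrac14)-\Psi_m(1)\big].$$
Then $\Psi_m(1)=w_1+\dots+w_m$. The function $1-q^m$ decreases to zero in $|\omega|$, so it is a mixture of indicators of intervals $[-c,c]$. Each such indicator contributes a positive multiple of $c-\lambda\arctan(c/\lambda)$, whose second derivative in $\lambda$ is $2c^3/(c^2+\lambda^2)^2$. Thus $\Psi_m$ is convex.

Suppose that $|\cU|=m$, $j\notin\cU$, and $s_l\le bs_j$ for all $l\in\cU$, where $0\le b\le3/4$. Lemma \ref{maxp}, \eqref{msources} and convexity give
\begin{equation}\label{outside}
\sum_{i\in\cU}W_{ji}\le\Psi_m(1-b)\le\Psi_m(1)+b\,\varphi_m .
\end{equation}

\textit{Step 3: The size of the correction.} We claim that
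\begin{equation}\label{Gamma}
\Gamma_p:=\sum_{l\ge p}(r^l-r^{l+1})\varphi_l\le w_p,\quad\forall p\ge1 .
\end{equation}
We have $\varphi_m=\frac43\langle\chi(1-q^m)\rangle$, where $\chi:=\frac{\omega^2}{\omega^2+1/16}-q\ge0$ and $\langle\chi\rangle=3/8$. So $\varphi_m$ is increasing and at most $1/2$. We use the integral
$$\Big\langle\frac{\omega^2}{(\omega^2+\lambda^2)(\omega^2+c^2)}\Big\rangle=\frac1{2(\lambda+c)}$$
and its derivative in $c$. They give
$$\Psi_1(\lambda)=\frac1{2(1+\lambda)},\quad\Psi_2(\lambda)=\frac1{1+\lambda}-\frac1{4(1+\lambda)^2},$$
so $\varphi_1=1/5$ and $\varphi_2=27/100$. Also, $\sum_{l\ge1}(r^l-r^{l+1})(1-q^l)=3/(4+\omega^2)$. Therefore,
\begin{align*}
\Gamma_1&=\tfrac43\big(\tfrac23-\tfrac12\big)=\tfrac29<\tfrac14=w_1,\\
\Gamma_2&=\Gamma_1-\tfrac3{16}\varphi_1<0.185<\tfrac3{16}=w_2,\\
\Gamma_3&=\Gamma_2-\tfrac9{64}\varphi_2<0.148<\tfrac5{32}=w_3,\\
\Gamma_4&\le\Gamma_3-\tfrac{27}{256}\varphi_2<0.120<\tfrac{35}{256}=w_4 .
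\end{align*}
For $p\ge5$, we have $\Gamma_p\le r^p/2\le w_p$. Indeed, $r^5/2=243/2048<252/2048=w_5$, and $w_{p+1}/w_p=(2p+1)/(2p+2)\ge r$.

\textit{Step 4: A weighted row inequality.} Fix $k\le j$. For $1\le m<k$, put
$$a_m:=\frac{Y_{k-m}}{Y_k},\quad b_m:=\frac{s_{k-m}}{s_j},\quad c_m:=(a_m-b_m)_+ ,$$
and let $a_m:=0$ for $m\ge k$. Then $a_m$ is nonincreasing and $a_m\le r^m$. We claim that
\begin{equation}\label{row}
\sum_{m=1}^{k-1}W_{j,k-m}\,c_m\le\sum_{m=1}^{k-1}w_ma_m .
\end{equation}
For $t>0$, let $J_t:=\{m:c_m>t\}$ and $N(t):=|\{m:a_m>t\}|\ge|J_t|$. Every $m\in J_t$ has $b_m<a_m\le3/4$. By \eqref{outside} and the monotonicity of $w_m$ and $\varphi_m$,
\begin{align*}
\sum_{m\in J_t}W_{j,k-m}\le{}&\Psi_{N(t)}(1)-\big(N(t)-|J_t|\big)w_{N(t)}\\
&+\varphi_{N(t)}\sum_{m\in J_t}b_m .
\end{align*}
Integrate over $t>0$. The left side gives the left side of \eqref{row}, and $\Psi_{N(t)}(1)$ gives its right side. Since $N(t)-|J_t|$ counts the indices with $c_m\le t<a_m$, the other two terms contribute at most
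$$\sum_{m:\,c_m>0}\Big[b_m\int_0^{c_m}\varphi_{N(t)}\,dt-\int_{c_m}^{a_m}w_{N(t)}\,dt\Big].$$
Fix $m$ with $c_m>0$, and let $p:=N(c_m)\ge1$. The second integral is at least $b_mw_p$. Since $c_m<a_p$, the first integral is at most
$$\sum_{l\ge p}(a_l-a_{l+1})\varphi_l=a_p\varphi_p+\sum_{l>p}a_l(\varphi_l-\varphi_{l-1})\le\Gamma_p ,$$
where we used $a_l\le r^l$. By \eqref{Gamma}, every bracket is nonpositive. This proves \eqref{row}.

\textit{Step 5: The upper bound.} Let $u_j:=s_j\min_{k\le j}(Y_k/s_k)$, so that $u_j\le Y_j$. Fix $j$, and let $k\le j$ attain the minimum. Then $u_j\ge Y_k$. From $\m W\m s=\m s/2$,
$$(\m W\m u)_j=\frac{u_j}2+\sum_iW_{ji}\Big(u_i-\frac{s_iY_k}{s_k}\Big).$$
The terms with $i\ge k$ are nonpositive. For $i=k-m$, the parenthesis is at most $Y_kc_m$, because $u_i\le Y_i$ and $s_k\le s_j$. By \eqref{row} and \eqref{renew},
$$(\m W\m u)_j\le\frac{u_j}2+\frac{Y_k}2-1\le u_j-1 .$$
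Now \eqref{compare} gives $v_j\le(u_j-1)\sigma^2\le(Y_j-1)\sigma^2$.

\textit{Step 6: Sharpness.} On the chain with $s_i=\epsilon^{-i}$, the entry $A_{ji}=s_{\min\{i,j\}}/s_i$ tends to $1$ for $i\le j$, and to $0$ otherwise. All eigenvalues of the limit equal $1$. Hence $W_{ji}=\int_0^\infty(e^{-t\m A}\m A)_{ji}^2\,dt$ converges to its value at the limit. There, $(z\m I+\m A)^{-1}\m A$ is lower triangular with entries $z^{j-i}/(1+z)^{j-i+1}$. So $W_{ji}\to w_{j-i}$ for $i\le j$, and $W_{ji}\to0$ otherwise. By \eqref{renew}, $\m 1+\m v/\sigma^2=(\m I-\m W)^{-1}\m 1\to[Y_1,\dots,Y_n]'$.
\end{proof}

\section{Proof of Theorem \ref{slots}}\label{appSlots}
\begin{proof}
Here let $d_i:=\tau_i/s_i$ and $\m A:=\m S\m D$. In one slot, the second moment $\m X$ becomes
\begin{gather}
(\m I-\m A)\m X(\m I-\m A)'+\m S\m C\m S,\label{step}\\
\m C:=\diag\Big(\frac{d_i}{s_i}\big[(1-\tau_i)X_{ii}+\sigma_i^2\big]\Big).\notag
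\end{gather}
The matrix $\m A$ is nonnegative with row sums at most $\mu$. Hence $\m D\preceq\mu\m L$ and $\m D\m S\m D\preceq\mu\m D$. Without noise, $\tr(\m L\m X)$ therefore decreases in each slot by at least $(1+\underline\tau-\mu)\tr(\m D\m X)$. As in Appendix \ref{appSteady}, $\m X$ converges to the unique fixed point of \eqref{step}.

With $\m K:=\m I-\m A/2$, the fixed-point equation is
\begin{equation}\label{cayley}
\m A\m X\m K'+\m K\m X\m A'=\m S\m C\m S .
\end{equation}
If $\tau_i=\epsilon\nu_i$, divide \eqref{cayley} by $\epsilon$. The resulting linear system converges to the stationary form of \eqref{ode}, which is nonsingular. This proves the last claim of the theorem.

For the bound, put $\tilde{\m S}:=\m K^{-1}\m S=(\m L-\m D/2)^{-1}$. Then $\m S\preceq\tilde{\m S}\preceq a\m S$, and \eqref{cayley} becomes
$$\tilde{\m S}\m D\m X+\m X\m D\tilde{\m S}=\tilde{\m S}\m C\tilde{\m S}.$$
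Let $\m u:=\m K^{-1}\m 1=\sum_{m\ge0}(\m A/2)^m\m 1$ and $\m U:=\diag(u_i)$. Then $1\le u_i\le a$ and $(\m L-\m D/2)\m u=\m L\m 1\ge0$. So $\m U(\m L-\m D/2)\m U$ is a grid matrix. Its inverse $\hat{\m S}$ has diagonal entries $\hat s_i=\tilde s_{ii}/u_i^2\in[s_i/a^2,\,as_i]$.

With $\hat{\m D}:=\m U\m D\m U$ and $\hat{\m X}:=\m U^{-1}\m X\m U^{-1}$, we obtain
$$\hat{\m S}\hat{\m D}\hat{\m X}+\hat{\m X}\hat{\m D}\hat{\m S}=\hat{\m S}\,\m U\m C\m U\,\hat{\m S}.$$
Let $\hat{\m W}$ be the matrix \eqref{W} for $\hat{\m S}$ and $\hat{\m D}$, and let $\hat v_i:=v_i/u_i^2$. By \eqref{lyap},
\begin{align*}
\hat v_j&=\sum_i\hat W_{ji}\frac{\tilde s_{ii}}{s_i}\Big[(1-\tau_i)\hat v_i+\frac{\sigma_i^2}{u_i^2}\Big]\\
&\le\beta\sum_i\hat W_{ji}\Big[\hat v_i+\frac{\sigma^2}{1-\underline\tau}\Big].
\end{align*}
This is \eqref{sub} with gain $\beta$ and noise level $\sigma^2/(1-\underline\tau)$. By Appendices \ref{appMain} and \ref{appCor}, the second bound in \eqref{both} applies to $\hat v_k$, with the ratio $\hat s_k/\min_i\hat s_i\le a^3s_k/s_1$. Finally, $v_k\le a^2\hat v_k$.
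\end{proof}

\end{document}
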